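# Bierens Instruments Are Locally Minimax for Debiased Estimation of Heterogeneous Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately treatment effects can be estimated in a partially linear instrumental variable model when the nuisance regressions come from black-box learners with stated error bounds. For bounded data, strong instruments and a slowly shrinking neighbourhood of the fitted law, we find the asymptotic minimax length of an equal-tailed, fixed-length confidence interval, including its constant. The result covers all learning errors that vanish more slowly than $n^{-1/3}$. The optimum is attained by an instrument of Bierens' integrated form with covariate-dependent weights. In a class of symmetric designs with one treatment coefficient, the D-RSMD estimator of Sun (2022) is itself minimax when learning is slow and error is measured in its kernel norm. In the same designs its variance cannot be lowered under its generic $o(n^{-1/4})$ rate assumption, although that variance can exceed Chamberlain's bound by any factor.

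## 1 Introduction

A common way to let a treatment effect vary across people is to interact the treatment with a few covariates and to leave the other controls in an unrestricted function. When the treatment is endogenous, the researcher must also choose instruments. Smooth minimum distance (SMD) estimators avoid this choice by integrating over the Fourier moments of Bierens (1982); see Lavergne and Patilea (2013) and Antoine and Sun (2022). Sun (2022) adds the Neyman orthogonalization of Chernozhukov et al. (2018). The resulting D-RSMD estimator uses four regressions on the controls, each assumed to be learned at rate $o_p(n^{-1/4})$. It needs no model of the first stage.

Two questions remain. The variance of D-RSMD generally exceeds the bound of Chamberlain (1992), so can another estimator do better under the same assumptions? And what is the best possible accuracy when the learners are slower?

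We answer both in a local version of the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023). Suppose the outcome regression has error at most $\delta_n$, and the regressions of certain functions of the instrument on the controls have error at most $\eta_n$. Under boundedness, nondegeneracy and rate conditions, Theorem 3.1 shows that the shortest equal-tailed, fixed-length interval has half-length asymptotic to
$$
\min_a\Big\{\delta_n\eta_n\,b+z_\alpha\,\mathrm{sd}(a\varepsilon)/\sqrt n\Big\}.
$$
The minimum is over normalized instruments $a$ of Bierens' form, $b$ is the norm of their weight function, and $\varepsilon$ is the structural error. The lower bound applies to all estimators. A Bierens measure need not be assumed in advance: when each regression has its own error bound, the measure arises as a Lagrange multiplier.

The first consequence concerns slow learners, for which $\delta_n\eta_n\gg n^{-1/2}$. When errors are measured in the kernel norm, the minimax constant is determined by the SMD criterion computed conditionally on the controls. For the interaction with one continuous covariate, an optimal instrument splits the sample at a weighted median of that covariate.

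The second concerns efficiency. Sun's generic rate assumption has its own variance bound, which can lie arbitrarily far above Chamberlain's. In the one-coefficient symmetric designs of Section 4, it equals the variance of D-RSMD. We also show that efficient estimators can lose uniform $\sqrt n$-consistency when $\delta_n\eta_n\asymp n^{-1/2}$.

Earlier structure-agnostic results give rates up to constant factors. They include Jin and Syrgkanis (2025) for general linear functionals and Jin, Mackey and Syrgkanis (2025) for the exogenous partially linear model. Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) obtain rates when a learner's error is split into approximation and stochastic parts. Rates cannot rank instruments in our problem, because every fixed relevant Bierens instrument attains $n^{-1/2}+\delta_n\eta_n$.

Two other strands are close. Young and Shah (2024) show that, with finitely many learnable conditional means, locally uniform estimation confines estimators to weighted combinations of the corresponding residuals, and they optimize the weights. The variance in our Theorem 3.3 is an instrumental variable counterpart of theirs, and Theorem 3.4 is an infinite-dimensional counterpart of their characterization. Theorem 3.1 adds the exact minimax value when the product of errors is not negligible.

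Programs that trade bias against variance appear in Donoho (1994), Armstrong and Kolesár (2021) and Bonhomme and Weidner (2022). In the last two, the researcher postulates a set of misspecifications. Our model is correctly specified, and we derive which misspecifications its learning errors can imitate. The construction uses random signs on small cells, as in Robins and Ritov (1997) and Robins et al. (2009), and a change of density of the kind used by Maurey (1974).

Our bounds concern generic learners. They do not apply when sparsity, smoothness or the assignment mechanism is known. We prove attainability only near the fitted law.

Section 2 defines the model and the estimator. Section 3 gives the minimax results, and Section 4 applies them to D-RSMD. The Appendix contains the proofs.

## 2 Framework and Motivation

We observe $n$ independent copies of $(y,W,X,Z)$, consisting of an outcome, a scalar treatment, controls and instruments. Let $X_1$ be a possibly empty subvector of $X$, and put $P=W(1,X_1')'\in\mathbb R^p$ with $p$ fixed. A law $F$ obeys the model if
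$$
E_F(y-P'\theta_F\mid X,Z)=f_F(X)\tag{1}
$$
for some vector $\theta_F$ and function $f_F$. The target is $c'\theta_F$ for a given unit vector $c$.

The learners deliver a fitted law $Q$ that obeys (1). We treat $Q$ as nonrandom, as when it is computed from a separate sample, and allow it to depend on $n$. Without a subscript, $E$ and the $L^2$ norm $\|\cdot\|$ refer to $Q$. A tilde always means subtraction of the *fitted* conditional mean, as in $\tilde y=y-E(y\mid X)$. Thus $E_F(\tilde y\mid X)$ is the error of the fitted outcome regression when the truth is $F$. Put
$$
\varepsilon=\tilde y-\tilde P'\theta_Q,\qquad \sigma^2=E(\varepsilon^2\mid X,Z).
$$

The other variables regressed on $X$ are *features* $\phi_t(X,Z)\in\mathbb C$, indexed by a Polish space $\mathcal T$. They are continuous in $t$ and satisfy $|\phi_t|\le1$. Let $\mathcal M$ be a nonempty, convex, weakly compact set of probability measures on $\mathcal T$. We regard $L^2(\mu)$ as a real Hilbert space, with inner product $\langle w,\psi\rangle_\mu=\mathrm{Re}\int w_t\bar\psi_t\,d\mu(t)$ and norm $\|\cdot\|_\mu$.

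Given positive $\rho_n,\delta_n,\eta_n$, let $\mathcal F_n$ contain the pairs $(F,\theta_F)$ that obey (1), have $|dF/dQ-1|\le\rho_n$, and satisfy
$$
\|E_F(g\mid X)\|_{L^2(F)}\le\delta_n\quad\text{for } g=\tilde y,\ \tilde P,\ \tilde y-\tilde P'\theta_F,\tag{2}
$$
$$
E_F\|E_F(\tilde\phi\mid X)\|_\mu^2\le\eta_n^2\quad\text{for all }\mu\in\mathcal M.\tag{3}
$$
The radius $\rho_n$ will shrink slowly. The whole fit, including its first stage, is therefore consistent, but only the regressions in (2) and (3) have useful rates.

There are two leading cases.

- An *integrated guarantee* has $\phi_t=e^{it'Z}$ and $\mathcal M=\{\mu\}$. It bounds the error in the conditional characteristic function of $Z$. Escanciano (2026) uses rate conditions of this kind for kernel tests.
- *Separate guarantees* have $\mathcal T$ compact and $\mathcal M$ equal to the set of all probability measures on it. Then (3) says that each feature regression has root mean squared error at most $\eta_n$.

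Fix $\alpha\in(0,1/2)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$. Following Huber (1968), let $R_n$ be the infimum of the $r\ge0$ for which some estimator $T$ satisfies
$$
F^n(T>c'\theta_F+r)\le\alpha\quad\text{and}\quad F^n(T<c'\theta_F-r)\le\alpha\qquad\text{throughout }\mathcal F_n .
$$
The estimator may use $Q$ and the three radii.

For a real function $g$ of the observation, define the seminorms
$$
N_\mu(g)=E\|E(g\tilde\phi\mid X)\|_\mu,\qquad N(g)=\max_{\mu\in\mathcal M}N_\mu(g).
$$
The Cauchy–Schwarz inequality gives $N(g)\le\|g\|$.

**Assumption 1 (Regularity).** *There are constants $c_0,C_0>0$, independent of $n$, such that under $Q$:*

**(a)** *$|y|$, $|P|$ and $|\theta_Q|$ are at most $C_0$, and the law of $X$ has no atoms.*

**(b)** *$\sigma^2\ge c_0$ and $E[\mathrm{Var}(W\mid X,Z)-\mathrm{Cov}(W,\varepsilon\mid X,Z)^2/\sigma^2\mid X]\ge c_0$.*

**(c)** *$N(\tilde P'h)\ge c_0|h|$ for all $h\in\mathbb R^p$.*

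Part (a) allows binary outcomes, treatments and instruments. Part (b) says that the first-stage error is not perfectly correlated with the structural error. Part (c) says that the features are strong instruments.

We call
$$
a(X,Z)=\langle w(X),\tilde\phi\rangle_\mu
$$
a *Bierens instrument* if $\mu\in\mathcal M$ and the weight $w(X)\in L^2(\mu)$ has $b=\operatorname{ess\,sup}\|w(X)\|_\mu<\infty$. Such an instrument satisfies $|a|\le2b$ and $\|a\|\le b$. Write $\Lambda=\delta_n\eta_n$ and $\tau=z_\alpha/\sqrt n$, and define
$$
r_n=\min_{\mu,\,w}\big\{\Lambda b+\tau\|\sigma a\|:\ E(a\tilde P)=c\big\}.\tag{4}
$$

**Proposition 1 (Duality).** *Under Assumption 1, the minimum in (4) is attained and*
$$
r_n=\max\big\{c'h:\ h\in\mathbb R^p,\ d=d(X,Z),\ \|d/\sigma\|\le\tau,\ N(\tilde P'h-d)\le\Lambda\big\}.\tag{5}
$$
*Moreover $r_n\asymp\tau+\Lambda$. Any solutions of (4) and (5) satisfy*
$$
\|a\|\asymp1,\qquad 1\lesssim b\lesssim1+\tau/\Lambda,\qquad |h|\lesssim r_n,\qquad d=\tau\sigma^2a/\|\sigma a\|.
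$$

**Algorithm 2.1 (The minimax estimator).**

1. Extend $c_1=c$ to an orthonormal basis $c_1,\dots,c_p$.
2. Solve (4) for each $c_j$ to obtain $a_j$, and put $A=\sum_jc_ja_j$.
3. Compute $\hat\theta=(\sum_iA_i\tilde P_i')^{-1}\sum_iA_i\tilde y_i$.

## 3 Large Sample Theory

Let $b_n$ be the value of $b$ at the chosen solution of (4) for $c$.

**Assumption 2 (Rates).** *$\rho_n\to0$ and*
$$
\zeta_n:=\delta_n+\eta_n+\frac1{\sqrt n\,\eta_n}+\frac{b_n}{\sqrt n\,\delta_n}=o(\rho_n).
$$

By Proposition 1, $\zeta_n\to0$ whenever $\delta_n$ and $\eta_n$ vanish more slowly than $n^{-1/3}$. Assumption 2 then holds for every sufficiently slow $\rho_n$.

The next proposition is the main step. It shows that laws with a valid instrument can imitate a law $Q_1$ under which (1) generally fails at the same coefficient.

**Proposition 2 (Imitating an invalid instrument).** *Let Assumptions 1 and 2 hold, and fix $\gamma\in(0,1)$. Suppose $h=h_n$ and $d=d_n(X,Z)$ satisfy*
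$$
|h|=O(r_n),\quad \|d\|=O(\tau),\quad \sup|d|=O(b_n\tau),\quad N(\tilde P'h-d)\le\gamma\Lambda .
$$
*Put $\xi=\varepsilon-\tilde P'h$, $\ell=d\,\varepsilon/E(\varepsilon\xi\mid X,Z)$ and $dQ_1=(1+\ell)\,dQ$.*

*For large $n$ there is a prior on finitely many members of $\mathcal F_n$ under which the law of the sample is within $1/n$ of $Q_1^n$ in total variation. All these members have $\theta_F=\theta_Q+h$ and $\|E_F(\tilde P\mid X)\|=O(n^{-1/2})$.*

**Theorem 3.1 (Exact minimax length).** *Under Assumptions 1 and 2,*
$$
R_n/r_n\to1 .
$$
*For each fixed $\gamma>1$ and all large $n$, the interval $c'\hat\theta\pm\gamma r_n$ has both error probabilities at most $\alpha$ throughout $\mathcal F_n$.*

The lower bound persists if $E_F(P\mid X)$ is known to order $n^{-1/2}$, by the last sentence of Proposition 2.

**Corollary 3.2 (Slow learners).** *If in addition $\sqrt n\,\delta_n\eta_n\to\infty$, then*
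$$
R_n\sim\frac{\delta_n\eta_n}{\min\{N(\tilde P'h):c'h=1\}} .
$$

To interpret the constant, take the integrated guarantee and a fixed $Q$. Put $\Gamma_t(x)=E(\tilde We^{it'Z}\mid X=x)$ and $J(x)=\|\Gamma(x)\|_\mu$. Then $J(x)^2$ is the SMD measure of instrument strength among people with $X=x$, and
$$
N(\tilde P'h)=E\big[J(X)\,|(1,X_1')h|\big].
$$

For $p=1$ this gives $R_n\sim\delta_n\eta_n/EJ(X)$. The usual SMD weight is proportional to $E\Gamma(X)$ and has $b=1/\|E\Gamma(X)\|_\mu$. It therefore solves (4) asymptotically if and only if the functions $\Gamma(X)$ are almost surely nonnegative multiples of a single function.

For $p=2$, the interaction coefficient has
$$
R_n\sim\delta_n\eta_n/D,\qquad D=\min_{x^*}E\big[J(X)\,|X_1-x^*|\big].
$$
If $X_1$ is continuous, a minimizer $x^*$ satisfies $E[J(X)\,\mathrm{sgn}(X_1-x^*)]=0$. The weight $w(x)=\mathrm{sgn}(x_1-x^*)\Gamma(x)/\{J(x)D\}$, set to zero where $J=0$, is then feasible in (4) with $b=1/D$. This is the median split mentioned in the introduction.

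Under separate guarantees, the optimal measure can be nondegenerate. Suppose $p=1$ and there are $k$ features and $k$ equally likely groups defined by $X$, with $E(\tilde W\phi_t\mid X)=g\,1\{t=j\}$ in group $j$ for some $g>0$. Then $N_\mu(\tilde W)=gk^{-1}\sum_j\sqrt{\mu_j}$. The uniform measure is optimal, and it improves on every point mass by the factor $\sqrt k$.

We now turn to Sun's rate assumption. Let $\kappa(z)=\int e^{it'z}d\mu_0(t)$ for a symmetric probability measure $\mu_0$, and put
$$
u_F(z)=E_F[\{P-E_F(P\mid X)\}\kappa(Z-z)],\qquad v_F(z)=E_F\,\kappa(Z-z).
$$
The four nuisance functions of D-RSMD are the conditional means of $y$, $P$, $u_F(Z)$ and $v_F(Z)$ given $X$ under $F$. Their fitted versions replace $F$ by $Q$.

**Theorem 3.3 (Fast learners).** *Fix $Q$ and a finite vector $\phi$ of real features with separate guarantees. Let Assumption 1 hold, with $\mathrm{Var}(\phi\mid X)\ge c_0I$. Suppose $\eta_n=\delta_n=o(n^{-1/4})$, $\rho_n\to0$ and $\delta_n+(\sqrt n\,\delta_n)^{-1}=o(\rho_n)$. Then*
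$$
\sqrt n\,R_n\to z_\alpha\sqrt{c'\mathcal I^{-1}c},\qquad \mathcal I=E[G'\Omega^{-1}G],
$$
*where $G=E(\tilde\phi\tilde P'\mid X)$ and $\Omega=E(\sigma^2\tilde\phi\tilde\phi'\mid X)$.*

*Suppose also that $v_Q$ and the components of $u_Q$ are linear combinations of the features. Then, for a suitable constant $C$, the limit is unchanged when $\mathcal F_n$ is restricted to laws at which all four fitted nuisance functions of D-RSMD have $L^2$ error at most $C\delta_n$.*

The restricted class satisfies the generic rate condition in Sun's Assumption 3. No estimator can be uniformly centred and asymptotically normal over it with variance below $c'\mathcal I^{-1}c$.

A lower variance needs further information. For example, Scheidegger, Guo and Bühlmann (2025) regress the fitted first stage on $X$, which adds a feature. The next result shows the cost of seeking efficiency without such a regression.

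**Theorem 3.4 (Necessity of the Bierens form).** *Fix $Q$, the features and $\mathcal M=\{\mu\}$. Let Assumptions 1 and 2 hold with $\sqrt n\,\delta_n\eta_n\to\lambda\in(0,\infty)$. Suppose that, under $Q$,*
$$
\sqrt n(T_n-c'\theta_Q)=n^{-1/2}\sum_ia(X_i,Z_i)\varepsilon_i+o_p(1),\qquad \|a\|<\infty .
$$
*If $\sqrt n(T_n-c'\theta_F)$ is bounded in probability uniformly over $\mathcal F_n$, then $a$ is a Bierens instrument.*

For an application, take the integrated guarantee with $\mu$ absolutely continuous, $p=1$ and $\sigma$ constant. Let $Z$ be scalar with a positive conditional density on $\mathbb R$. A regular efficient estimator has the expansion above with $a$ proportional to $E(\tilde W\mid X,Z)$ (van der Vaart, 1998, Lemma 25.23). By the Riemann–Lebesgue lemma, a Bierens instrument has equal limits at $z=\pm\infty$. Hence, if the first stage is monotone and nonconstant in $z$, no regular efficient estimator is uniformly $\sqrt n$-consistent at these error levels. The estimator of Algorithm 2.1 is.

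## 4 Application to the D-RSMD Estimator

The D-RSMD estimator $\hat\theta_D$ solves
$$
\sum_{j\ne l}\kappa(Z_j-Z_l)\Big(\tilde P_j-\frac{\hat g_u(X_l)}{\hat g_v(X_l)}\Big)(\tilde y_l-\tilde P_l'\theta)=0.
$$
We compute its last two nuisance functions from the fit:
$$
\hat g_u(x)=\frac1n\sum_j\tilde P_j\int\kappa(Z_j-z)\,Q(dz\mid x),
$$
and $\hat g_v$ is the same expression with $\tilde P_j$ replaced by one. As in Sun's simulations, we take $\mu=\mu_0=N(0,1)$.

Call a fixed $Q$ a *symmetric design* if:

- it satisfies Assumption 1(a) and (b), with $\sigma$ constant;
- $Z$ is scalar, is independent of $X$, and has a symmetric density $q$;
- $E(\tilde W\mid X,Z)=\Pi(Z)$ for an odd function $\Pi$ with $E\Pi^2>0$.

These conditions concern only the fit. The true law need not make $Z$ independent of $X$.

For a concrete case, let $X$ be uniform and let $W$ be Bernoulli with probability $1/2+\Pi(Z)$, where $|\Pi|\le1/4$. Let $y=\varepsilon$ be the standardized first-stage error plus an independent random sign.

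**Proposition 3 (Optimality of D-RSMD).** *Consider a symmetric design with $p=1$, and write $u=u_Q$.*

**(a)** *Under the integrated guarantee, Assumption 2 and $\sqrt n\,\delta_n\eta_n\to\infty$, we have $|\hat\theta_D-\theta_F|\le(1+o_p(1))R_n$ uniformly over $\mathcal F_n$.*

**(b)** *With features proportional to $u_Q$ and $v_Q$, the bound of Theorem 3.3 is $\mathcal I^{-1}=\sigma^2Eu^2/(Eu\Pi)^2$. This equals Sun's asymptotic variance for D-RSMD.*

Chamberlain's bound in these designs is $\sigma^2/E\Pi^2$. Take $Z\sim N(0,1)$ and $\Pi(z)=\frac14\sin\omega z$. Then $u(z)$ is proportional to $e^{-z^2/4}\sin(\omega z/2)$, and Gaussian integration gives
$$
\frac{\mathcal I^{-1}}{\sigma^2/E\Pi^2}=\frac3{2\sqrt2}\,\frac{(1-e^{-2\omega^2})(1-e^{-\omega^2/4})}{(e^{-\omega^2/12}-e^{-3\omega^2/4})^2}.
$$
The ratio is about $4.3$ at $\omega=3$ and grows like $e^{\omega^2/6}$. None of this gap can be recovered under Sun's generic rate assumption.

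With an interaction, D-RSMD can be improved. Keep the symmetric design and let $P=(W,WX_1)'$ with $\mathrm{Var}(X_1)>0$. Then $u_Q=(1,EX_1)'u$, so the population Jacobian of D-RSMD is singular. Yet Theorem 3.3, with the same two features, gives the finite variance $\sigma^2Eu^2/\{(Eu\Pi)^2\mathrm{Var}(X_1)\}$ for the interaction coefficient. It is attained by the instrument $u(Z)(X_1-EX_1)$.

Finally, learning the whole conditional characteristic function can recover Chamberlain's bound, but the approach may be only logarithmic.

**Proposition 4 (A threshold first stage).** *Consider a symmetric design with $p=1$ and $\Pi(z)=\beta\,\mathrm{sgn}(z)$, $\beta>0$. Suppose $q$ is bounded and continuous, has finite variance, and satisfies $q(z)\ge e^{-C(1+|z|)}$. Under the integrated guarantee, Assumption 2 and $\sqrt n\,\delta_n\eta_n\to\lambda\in(0,\infty)$, the limit $r(\lambda)=\lim\sqrt n\,R_n$ exists. As $\lambda\downarrow0$,*
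$$
r(\lambda)=\frac{z_\alpha\sigma}\beta\left(1+\frac{q(0)+o(1)}{\pi\sqrt{\log(1/\lambda)}}\right).
$$

## A Appendix: Proofs of the Theoretical Results

Throughout, $C$ denotes constants independent of $n$, and $\mathbb P_n$ denotes a sample average. We drop the subscripts on $\delta_n$ and $\eta_n$.

### A.1 Proof of Proposition 1

Every feasible point of (5) has $c_0|h|\le N(\tilde P'h)\le\Lambda+\|d\|\le\Lambda+C\tau$. The feasible set is thus a bounded, closed, convex subset of a Hilbert space. The maximum $r$ is attained, and $0<r\le C(\tau+\Lambda)$.

For feasible points of (4) and (5),
$$
c'h=E(ad)+E\big\langle w(X),E\{(\tilde P'h-d)\tilde\phi\mid X\}\big\rangle_\mu\le\tau\|\sigma a\|+\Lambda b.\tag{6}
$$
It remains to construct a feasible instrument whose objective is at most $r$.

*Choice of $\mu$.* Let $\mathcal K=\{(h,d):c'h=r,\ \|d/\sigma\|\le\tau\}$. On $\mathcal K$ we have $N(\tilde P'h-d)\ge\Lambda$, since otherwise adding a small multiple of $c$ to $h$ would improve on $r$.

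The function $N_\mu(\tilde P'h-d)$ is convex and continuous in $(h,d)$, and concave in $\mu$. It is weakly continuous in $\mu$ by dominated convergence, because $t\mapsto E(g\tilde\phi_t\mid X)$ is continuous and bounded by $2E(|g|\mid X)$. Since $\mathcal M$ is compact and both sets are convex, Sion's (1958) theorem allows the maximum over $\mathcal M$ and the infimum over $\mathcal K$ to be exchanged. So a single $\mu$ satisfies $N_\mu(\tilde P'h-d)\ge\Lambda$ on all of $\mathcal K$.

For this $\mu$ and all $(h,d)$,
$$
|c'h|\le r\max\{\|d/\sigma\|/\tau,\ N_\mu(\tilde P'h-d)/\Lambda\}.\tag{7}
$$
Indeed, a violation of (7) could be rescaled to a point of $\mathcal K$ with $N_\mu<\Lambda$.

*Choice of $w$.* Give the pairs $(d,\psi)\in L^2(X,Z)\times L^1(X;L^2(\mu))$ the norm $\max\{\|d/\sigma\|/\tau,\,E\|\psi\|_\mu/\Lambda\}$. By (7), the map
$$
\big(d,\ E\{(\tilde P'h-d)\tilde\phi\mid X\}\big)\mapsto c'h
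$$
is a well-defined linear functional of norm at most $r$ on a subspace. Its Hahn–Banach extension is represented by some $a^*\in L^2(X,Z)$ and a bounded weight $w$, with $\tau\|\sigma a^*\|+\Lambda b\le r$. Writing $a=\langle w,\tilde\phi\rangle_\mu$, we obtain
$$
c'h=E(a^*d)+E\{a(\tilde P'h-d)\}\quad\text{for all }(h,d).
$$
Taking $h=0$ gives $a^*=a$, and taking $d=0$ gives $E(a\tilde P)=c$. With (6), this proves attainment and $r_n=r$.

*The bounds.* Any solution has $1=|E(a\tilde P)|\le C\|a\|\le Cb$ and $(\tau+\Lambda)\|a\|\le Cr_n$. Together with $\Lambda b\le r_n\le C(\tau+\Lambda)$, these give the stated orders. Equality in (6) forces $E(ad)=\tau\|\sigma a\|$. The equality case of Cauchy–Schwarz then gives the formula for $d$. ∎

### A.2 Proof of Proposition 2

*Step 1: the law $Q_1$.* We have $E(\varepsilon\xi\mid X,Z)=\sigma^2+O(|h|)$ uniformly. Hence $\sup|\ell|=O(b_n\tau)=o(\zeta_n)$ and $\|\ell\|=O(\tau)$. Since $E(\ell\mid X,Z)=0$, $Q_1$ is a probability law under which $(X,Z)$ has the same distribution as under $Q$. Write $E_1$ for its expectation, and put
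$$
m=E_1(\xi\mid X,Z)=d-E(\tilde P\mid X,Z)'h,\qquad \bar m=E(m\mid X)=E(d\mid X),
$$
$$
m_0=m-\bar m,\qquad \psi(X)=E(m_0\phi\mid X)=E(m\tilde\phi\mid X).
$$
Then $\|\bar m\|=O(\tau)$ and $|m_0|,|\psi_t|\le C(b_n\tau+\Lambda)$. By hypothesis, $E\|\psi\|_\mu\le\gamma\Lambda$ for all $\mu\in\mathcal M$.

*Step 2: dividing the error between the two learners.* Put $\gamma_0=(1-\gamma)/2$. Let $\mu^*$ maximize the continuous function $E(\|\psi\|_\mu^2+\gamma_0^2\Lambda^2)^{1/2}$ over $\mathcal M$, and set
$$
S(X)=(\|\psi\|_{\mu^*}^2+\gamma_0^2\Lambda^2)^{1/2},\qquad e(X)=(\delta S/\eta)^{1/2}.
$$
The derivative along the segment from $\mu^*$ to any $\mu\in\mathcal M$ is nonpositive at $\mu^*$. Therefore
$$
E(\|\psi\|_\mu^2/S)\le E(\|\psi\|_{\mu^*}^2/S)\le\gamma\Lambda.
$$
Also $ES\le(\gamma+\gamma_0)\Lambda$. It follows that
$$
\|e\|^2\le(1-\gamma_0)\delta^2,\qquad E(\|\psi\|_\mu^2/e^2)\le\gamma\eta^2\quad\text{for all }\mu\in\mathcal M.\tag{8}
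$$

We also need uniform bounds. Using $e\ge\sqrt{\gamma_0}\,\delta$ and $b_n\le C(1+\tau/\Lambda)$,
$$
\frac{|m_0|}e\le C\Big(\frac{b_n\tau}\delta+\eta\Big)\le C\zeta_n,\qquad
e^2\le C\Big(\frac{\delta\tau}\eta+\frac{\tau^2}{\eta^2}+\delta^2\Big)\le C\zeta_n^2.\tag{9}
$$

*Step 3: the perturbation.* Put $U=\xi-m$, $\sigma_1^2=E_1(U^2\mid X,Z)$ and
$$
V=W-E_1(W\mid X,Z)-U\,E_1(WU\mid X,Z)/\sigma_1^2.
$$
Both $\ell$ and $U-\varepsilon$ tend to zero uniformly. Assumption 1(b) therefore gives $\sigma_1^2\ge c_0/2$ and $E_1(V^2\mid X)\ge c_0/2$ for large $n$. Define
$$
s_0=\frac{m_0}e+\Big(e-\frac{m_0^2}e\Big)\frac U{\sigma_1^2},\qquad
s=s_0-V\,\frac{E_1(s_0W\mid X)}{E_1(V^2\mid X)}.
$$
By (9), $\sup|s|\le C\zeta_n$. Given $(X,Z)$, the variables $1,U,V$ are orthogonal under $Q_1$, and $E_1(VW\mid X,Z)=E_1(V^2\mid X,Z)$. Since $\xi-\bar m=m_0+U$, we obtain
$$
E_1(s\mid X,Z)=\frac{m_0}e,\qquad E_1\{s(\xi-\bar m)\mid X,Z\}=e,\qquad E_1(s\mid X)=E_1(sW\mid X)=0.\tag{10}
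$$

*Step 4: membership in $\mathcal F_n$.* Partition the range of $X$ into $K=n^3$ cells of equal probability. Let $\chi(X)\in\{-1,1\}$ be constant on each cell, and put
$$
dF=(1+\chi s)\,dQ_1 .
$$
This is a probability law with the same $X$-marginal as $Q$, and $|dF/dQ-1|\le C\zeta_n\le\rho_n$. By (10),
$$
E_1\{(1+\chi s)(\xi-\bar m-\chi e)\mid X,Z\}=m_0-\chi e+\chi e-m_0=0.
$$
Thus $E_F(\xi\mid X,Z)=\bar m+\chi e$ depends only on $X$. So (1) holds exactly, with $\theta_F=\theta_Q+h$.

The other learning errors also follow from (10):
$$
E_F(\tilde P\mid X)=E(\ell\tilde P\mid X),\qquad E_F(\tilde\phi\mid X)=\chi\psi/e.
$$
The first has norm $O(\tau)$, and $\tau=o(\delta)$. By (8), the errors for $\xi$ and for $\tilde y=\xi+\tilde P'\theta_F$ have norm at most $\sqrt{1-\gamma_0}\,\delta+O(\tau)\le\delta$. This proves (2), and the second part of (8) proves (3).

*Step 5: the mixture.* Choose the $K$ signs independently and uniformly. On the event that $X_1,\dots,X_n$ lie in distinct cells, the average of $\prod_i\{1+\chi(X_i)s_i\}$ over the signs is one. The mixture and $Q_1^n$ therefore agree on that event. Its complement has probability at most $n^2/K=1/n$ under both. ∎

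### A.3 Proof of Theorem 3.1 and Corollary 3.2

*Upper bound.* Take any sequence $(F,\theta_F)\in\mathcal F_n$, and put $\xi=\tilde y-\tilde P'\theta_F$. By (1), $E_F(\xi\mid X,Z)=\Delta(X)$, and by (2) the norm of $\Delta$ is at most $\delta$. For each instrument $a_j$, with its own $\mu,w,b$, Cauchy–Schwarz and (3) give
$$
|E_F(a_j\xi)|=\big|E_F[\Delta\,\langle w,E_F(\tilde\phi\mid X)\rangle_\mu]\big|\le\Lambda b=O(r_n).\tag{11}
$$

We have $E(A\tilde P')=I$, $E(A\varepsilon)=0$ and $\|A\|=O(1)$. Hence $E_F(A\tilde P')=I+O(\rho_n)$ and $E_F(A\varepsilon)=O(\rho_n)$. Since $\xi=\varepsilon-\tilde P'(\theta_F-\theta_Q)$, (11) implies $\theta_F-\theta_Q\to0$. In particular, $\xi$ is bounded and $\mathrm{Var}_F(a_1\xi)=\|\sigma a_1\|^2+o(1)$.

Chebyshev's inequality gives $\mathbb P_nA\tilde P'=I+o_p(1)$ and $\mathbb P_nA\xi=O_p(r_n)$. As $c'A=a_1$,
$$
c'(\hat\theta-\theta_F)=E_F(a_1\xi)+\|\sigma a_1\|\,G_n/\sqrt n+o_p(r_n).
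$$
Here $G_n\Rightarrow N(0,1)$ by the Lindeberg theorem, because $|a_1\xi|\le Cb_n=o(\sqrt n)$.

Let $1<\gamma'<\gamma$. We have $\gamma'r_n-\Lambda b_n\ge\gamma'\tau\|\sigma a_1\|$. By (11), each error probability of $c'\hat\theta\pm\gamma r_n$ has limit superior at most $\Phi(-\gamma'z_\alpha)<\alpha$. The sequence was arbitrary, so the bound is uniform.

*Lower bound.* Fix $\gamma\in(0,1)$, and let $(h,d)$ solve (5). By Proposition 1, Proposition 2 applies to both $\pm\gamma(h,d)$. It gives laws $dQ_\pm=(1+\ell_\pm)dQ$ with
$$
\ell_\pm=\pm(1+o(1))\,\gamma\tau a\varepsilon/\|\sigma a\|,
$$
where the $o(1)$ is uniform.

We have $E\ell_\pm=0$, $\sup|\ell_\pm|\to0$, $nE\ell_\pm^2=O(1)$ and $nE(\ell_+-\ell_-)^2\to4\gamma^2z_\alpha^2$. A second-order expansion of the logarithm and the Lindeberg theorem give
$$
\log\frac{dQ_+^n}{dQ_-^n}\Rightarrow N(\pm2\gamma^2z_\alpha^2,\ 4\gamma^2z_\alpha^2)\quad\text{under }Q_\pm^n.
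$$
By the Neyman–Pearson lemma, the two error probabilities of any test between these laws sum to at least $2\Phi(-\gamma z_\alpha)+o(1)$. This limit exceeds $2\alpha$.

Suppose $R_n<\gamma r_n$ infinitely often, and let $T$ achieve a half-length below $\gamma r_n$. Under the two priors the target equals $c'\theta_Q\pm\gamma r_n$. The test that chooses $+$ when $T>c'\theta_Q$ therefore has error at most $\alpha$ under each prior. Its error is then at most $\alpha+1/n$ under each $Q_\pm^n$, a contradiction. Letting $\gamma\uparrow1$ proves the theorem.

*The corollary.* In (5), $|N(\tilde P'h-d)-N(\tilde P'h)|\le C\tau=o(\Lambda)$, and $d=0$ is allowed. The result follows by homogeneity. ∎

### A.4 Proof of Theorem 3.3

The eigenvalues of $\Omega$ are bounded away from zero and infinity. By Assumption 1(c), $\mathcal I$ is nonsingular. The instrument $a^\circ=\tilde\phi'\Omega^{-1}G\,\mathcal I^{-1}c$ is feasible in (4), with uniform $\mu$ and a finite weight norm $b^\circ$.

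Any feasible instrument has the form $a=k(X)'\tilde\phi$ with $E(k'G)=c'$. Hence
$$
E(\sigma^2aa^\circ)=c'\mathcal I^{-1}c=\|\sigma a^\circ\|^2,
$$
so $\|\sigma a\|\ge\|\sigma a^\circ\|$. Comparing objectives in (4) gives $b_n\le b^\circ$, and Assumption 2 follows. It also gives $0\le r_n-\tau\|\sigma a^\circ\|\le\Lambda b^\circ=o(\tau)$. Theorem 3.1 now yields the limit.

Restricting the class preserves the upper bound. For the lower bound, consider the laws of Section A.2. Since $\|\ell\|$ and $\|E_F(\tilde P\mid X)\|$ are $O(\tau)$, uniformly in $z$,
$$
u_F(z)-u_Q(z)=E_1\{\chi s\tilde P\,\kappa(Z-z)\}+O(\tau),\qquad v_F(z)-v_Q(z)=E_1\{\chi s\,\kappa(Z-z)\}.
$$
For bounded $g$,
$$
\sup_z|E_1\{\chi sg\,\kappa(Z-z)\}|^2\le\int|E_1(\chi sg\,e^{it'Z})|^2\,d\mu_0(t).
$$
The mean of the right side over the signs is a sum of $K$ terms of order $K^{-2}$. By Markov's inequality, $u_F-u_Q$ and $v_F-v_Q$ are uniformly $O(n^{-1/2})$ outside a set of signs of probability $O(n^{-2})$.

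Condition each prior on the complement of that set. This changes each mixture by $O(n^{-2})$ in total variation. By (2) and (3), all four nuisance errors are then $O(\delta)$. The testing argument of Section A.3 applies unchanged. ∎

### A.5 Proof of Theorem 3.4

Choose $M$ such that
$$
\limsup_n\ \sup_{\mathcal F_n}F^n(\sqrt n\,|T_n-c'\theta_F|>M)<1/2.
$$
Let $d(X,Z)$ be bounded with $N(d)\le\lambda/3$. Apply Proposition 2 to $(0,d/\sqrt n)$ with $\gamma=1/2$, so that $\ell=d\,\varepsilon/(\sigma^2\sqrt n)$.

By Le Cam's third lemma, $\sqrt n(T_n-c'\theta_Q)\Rightarrow N(E(ad),\|\sigma a\|^2)$ under $Q_1^n$. The same limit holds under the mixture, whose members all have $\theta_F=\theta_Q$. Hence $|E(ad)|\le M$.

By homogeneity,
$$
|E(ad)|\le\frac{3M}\lambda\,E\|E(d\tilde\phi\mid X)\|_\mu
$$
for every bounded $d$. The Hahn–Banach theorem in $L^1(X;L^2(\mu))$ gives a bounded $w$ with $E(ad)=E(\langle w,\tilde\phi\rangle_\mu\,d)$ for all such $d$. Thus $a=\langle w,\tilde\phi\rangle_\mu$ almost surely. ∎

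### A.6 Proof of Proposition 3

Put $\varphi_t=Ee^{itZ}$ and $\Gamma_t=E\{\Pi(Z)e^{itZ}\}$. The first is real. The second is purely imaginary and not identically zero. Hence $\langle\Gamma,\varphi\rangle_\mu=0$ and $\|\Gamma\|_\mu>0$.

**(a)** Corollary 3.2 gives $R_n\sim\Lambda/\|\Gamma\|_\mu$. Along any sequence in $\mathcal F_n$, the averages $\hat\Gamma=\mathbb P_n\tilde W\phi$ and $\hat\varphi=\mathbb P_n\phi$ converge in probability to $\Gamma$ and $\varphi$ in $L^2(\mu)$.

We have $\hat g_u=\langle\hat\Gamma,\varphi\rangle_\mu$ and $\hat g_v=\langle\hat\varphi,\varphi\rangle_\mu$. So $\hat w=\hat\Gamma-(\hat g_u/\hat g_v)\hat\varphi$ converges to $\Gamma$ and satisfies $\langle\hat w,\varphi\rangle_\mu=0$. It follows that
$$
\frac1n\sum_j\kappa(Z_j-Z_l)\Big(\tilde W_j-\frac{\hat g_u}{\hat g_v}\Big)=\langle\hat w,\phi(Z_l)\rangle_\mu=\langle\hat w,\tilde\phi(Z_l)\rangle_\mu.
$$
Let $\xi=\tilde y-\tilde W\theta_F$, which is bounded by Section A.3. The diagonal terms contribute $O_p(1/n)$ to the normalized double sums. Hence
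$$
\hat\theta_D-\theta_F=\frac{\langle\hat w,\mathbb P_n\tilde\phi\xi\rangle_\mu+O_p(1/n)}{\|\Gamma\|_\mu^2+o_p(1)}.
$$
As in (11), $\|E_F(\tilde\phi\xi)\|_\mu\le\Lambda$. Thus $\|\mathbb P_n\tilde\phi\xi\|_\mu\le\Lambda+O_p(n^{-1/2})$, and (a) follows.

**(b)** The function $u$ is odd and $v_Q$ is even, so $v_Q(Z)$ is uncorrelated with both $u(Z)$ and $\Pi(Z)$. We have $E(u\Pi)=\|\Gamma\|_\mu^2>0$. Also $v_Q(Z)$ is nondegenerate, because $v_Q$ is analytic and nonconstant and $Z$ has a density. So Theorem 3.3 applies, and $\mathcal I=(Eu\Pi)^2/(\sigma^2Eu^2)$.

Sun's variance is the instrumental variable sandwich for the instrument $u-v_Q\,E(u\mid X)/E(v_Q\mid X)$. Here $E(u\mid X)=0$, so that variance is $\mathcal I^{-1}$. ∎

### A.7 Proof of Proposition 4

Let $r(\lambda)$ be the value of (4) with $(\Lambda,\tau)$ replaced by $(\lambda,z_\alpha)$. It is concave, hence continuous on $(0,\infty)$, and $\sqrt n\,r_n=r(\sqrt n\Lambda)$. Theorem 3.1 gives $\sqrt n\,R_n\to r(\lambda)$.

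Put $k=4q(0)/\pi$ and
$$
H(z)=\frac2\pi\int_1^\infty\frac{\sin tz}t\,dt .
$$
This function is bounded and odd, with Fourier transform $2i\,1\{|t|>1\}/t$. Plancherel's theorem gives $\int H^2=4/\pi$. Also
$$
\int_0^LH=\frac2\pi\int_1^\infty\frac{1-\cos tL}{t^2}\,dt\to\frac2\pi\quad\text{as }L\to\infty.
$$
Fix $\nu\in(0,1)$.

*Upper bound.* Let $a_0(z)=\frac2\pi\int_{1/\omega}^\omega t^{-1}\sin tz\,dt$. This is the Bierens instrument with weight
$$
w_t=\frac{i\,1\{1/\omega<|t|<\omega\}}{\pi t\,\mu'(t)},
$$
where $\mu'$ is the standard normal density. Its weight norm satisfies $b^2\le C\omega e^{\omega^2/2}$.

We have $|\mathrm{sgn}(z)-a_0(z)-H(\omega z)|\le|z|/\omega$, so $\|\mathrm{sgn}-a_0\|^2\sim k/\omega$ as $\omega\to\infty$. Projecting the unit vector $\mathrm{sgn}$ on $a_0$ shows that
$$
\frac{\|a_0\|}{E(a_0\,\mathrm{sgn})}\le(1-\|\mathrm{sgn}-a_0\|^2)^{-1/2}.
$$
Using $a_0/\{\beta E(a_0\,\mathrm{sgn})\}$ in (4) gives
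$$
r(\lambda)\le\frac{z_\alpha\sigma}\beta\Big(1+\frac{k+o(1)}{2\omega}\Big)+C\lambda\sqrt\omega\,e^{\omega^2/4}.
$$
With $\omega^2=(4-\nu)\log(1/\lambda)$, the last term is $o(1/\omega)$.

*Lower bound.* Let $m(z)=H(\omega z)e^{-\nu z^2/2}q(0)/q(z)$, which is bounded and odd. After the substitution $x=\omega z$, dominated convergence gives $Em^2\sim k/\omega$. Abel's theorem for the convergent integral $\int_0^\infty H$ gives $E(m\,\mathrm{sgn})\sim k/\omega$. Hence
$$
\|\mathrm{sgn}-m\|^2=1-(k+o(1))/\omega .
$$

The Fourier transform of $mq$ is a convolution, and it satisfies
$$
|E(me^{itZ})|\le C_\nu\int_{|x|>\omega}|x|^{-1}e^{-(t-x)^2/(2\nu)}\,dx.
$$
Minkowski's inequality and Gaussian integration over $t$ then give
$$
N(m)\le C_\nu\int_{|x|>\omega}|x|^{-1}e^{-x^2/(4+2\nu)}\,dx\le C_\nu e^{-\omega^2/(4+2\nu)}.
$$
With $\omega^2=(4+3\nu)\log(1/\lambda)$, this is $o(\lambda)$.

Take $h=z_\alpha\sigma/(\beta\|\mathrm{sgn}-m\|)$ and $d=h\beta(\mathrm{sgn}-m)$. Then $\|d/\sigma\|=z_\alpha$, and $N(\tilde Wh-d)=h\beta N(m)\le\lambda$ for small $\lambda$. By (5),
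$$
r(\lambda)\ge h=\frac{z_\alpha\sigma}\beta\Big(1+\frac{k+o(1)}{2\omega}\Big).
$$
Letting $\nu\downarrow0$ in both bounds proves the expansion. ∎
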